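# Exact crossing numbers for goodness-of-fit tests based on trigonometric moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** The goodness-of-fit tests of Langholz and Kronmal and of Desgagné and Ouimet use only two trigonometric moments of the probability-integral-transformed data, so some alternatives escape them. We ask how many times such an alternative must cross the fitted density. With $K$ harmonics and $p$ parameters estimated by maximum likelihood, we show that the minimum is exactly $2K+p+1$, the largest value possible for a test based on $2K$ moments. This holds for every $K$ in the normal, logistic, exponential, Weibull and Gompertz models and, under explicit shape restrictions, in the gamma, beta, Lomax, Kumaraswamy and Student's $t$ models. The result extends the Sturm–Hurwitz theorem to models with nuisance parameters. It fails just below shape one for the gamma and beta models and just below two degrees of freedom for Student's $t$. As an application, the normality test with $K$ harmonics is consistent against every non-normal mixture of $K+1$ normal distributions, and it misses some mixtures of $K+2$.

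## 1 Introduction

A goodness-of-fit test is usually applied without a specific alternative in mind, so it matters which departures from the model the test can detect. For a test built on finitely many moments, the standard answer is that it detects the alternatives that change one of these moments. This says little about what the remaining alternatives look like, especially when the moments depend on estimated parameters.

The question is acute for the LK test of Langholz and Kronmal (1991) and the $T_n$ test of Desgagné and Ouimet (2025). Both use only the sample means of $\cos(2\pi\hat U_i)$ and $\sin(2\pi\hat U_i)$, where $\hat U_i=F(X_i\mid\hat{\boldsymbol\theta}_n)$. Desgagné and Ouimet implement them for eleven families and support their omnibus character with simulations and local power calculations. They do not identify a class of fixed alternatives against which the tests are consistent.

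General results on smooth tests do not fill this gap. Inglot et al. (1997) obtain consistency for composite hypotheses by letting the number of available components grow with the sample size. Janssen (2000) shows that every test has substantial local power in only finitely many directions. Neither result describes the shape of the alternatives missed at a fixed order.

The classical tool for describing shape is the Sturm–Hurwitz theorem. A nonzero function on $(0,1)$ that is orthogonal to all trigonometric polynomials of degree at most $K$ changes sign at least $2K+1$ times. See Karlin and Studden (1966) and Musin (2009) for the underlying theory of Chebyshev systems, and Jiang (2026) for a recent quantitative version. Shaked (1980) and Lindsay and Roeder (1997) relate matched moments to density crossings for mixtures.

For the $T_n$ test of normality, however, the Sturm–Hurwitz theorem gives no information. It yields three crossings, and every non-normal density with finite variance already crosses its fitted normal density three times. Progress requires that the crossings forced by the test be *added* to those forced by the likelihood equations. This is immediate for the skewness–kurtosis test of normality, whose moments and scores are all polynomials. Trigonometric moments have no such algebraic relation to the scores, and we will see that additivity sometimes fails.

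Our contributions are the following.

1. We give a complex-analytic criterion that bounds the number of sign changes of a function plus a trigonometric polynomial, for all degrees at once.
2. We determine the smallest number of crossings of an undetectable alternative, for ten families and every $K$. For $T_n$ and LK with two estimated parameters, it is five.
3. We show that the shape restrictions for the gamma, beta and Student's $t$ families cannot be lowered.
4. We deduce consistency against nonparametric classes containing all the alternatives to the normal and exponential models simulated by Desgagné and Ouimet. We also find the exact number of normal mixture components that is always detected.

To our knowledge, these results are new even for the normal model with $K=1$.

Section 2 presents the general framework, and Section 3 treats specific distributions. Section 4 gives the applications to fixed alternatives, and Section 5 concludes. All proofs are in the Supplementary material.

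## 2 Undetectable alternatives for tests based on trigonometric moments

Let $X_1,\dots,X_n$ be i.i.d., and consider the hypothesis that their CDF belongs to $\{F(\cdot\mid\boldsymbol\theta):\boldsymbol\theta\in\Theta\}$, where $\Theta\subseteq\mathbb R^p$ is open. The densities $f(\cdot\mid\boldsymbol\theta)$ are positive on a common open interval $\mathcal X$. Write $\boldsymbol s(x,\boldsymbol\theta)$ for the score, $I(\boldsymbol\theta)$ for the Fisher information, assumed nonsingular, and $\hat{\boldsymbol\theta}_n$ for the maximum likelihood estimator. For $K\ge1$, set

$$
\boldsymbol\tau_K(u)=[\cos(2\pi ku),\ \sin(2\pi ku)]_{1\le k\le K}^{\top},\qquad 
\bar{\boldsymbol\tau}_n=\frac1n\sum_{i=1}^n\boldsymbol\tau_K\{F(X_i\mid\hat{\boldsymbol\theta}_n)\}.
$$

Let $G_K(\boldsymbol\theta)$ be the null cross-moment matrix of $\boldsymbol\tau_K\{F(X\mid\boldsymbol\theta)\}$ and the score, and define

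$$
\Sigma_K=\tfrac12I_{2K}-G_KI^{-1}G_K^{\top},\qquad 
T_{n,K}=n\,\bar{\boldsymbol\tau}_n^{\top}\,\Sigma_K(\hat{\boldsymbol\theta}_n)^{-1}\bar{\boldsymbol\tau}_n .
$$

For $K=1$, this is $T_n$, and the LK statistic is $2n\|\bar{\boldsymbol\tau}_n\|^2/\operatorname{tr}\Sigma_1(\hat{\boldsymbol\theta}_n)$. We assume the usual regularity conditions, so that scores have mean zero and $F$, $I$ and $\Sigma_K$ are continuous in $\boldsymbol\theta$.

For a function $h$ on an interval, $\operatorname{sc}(h)$ denotes its number of sign changes. This is the least $j$ such that the interval splits into $j+1$ subintervals, on each of which $h\ge0$ a.e. or $h\le0$ a.e.

**Definition 1.** A density $g$ on $\mathcal X$ is *fitted by* $\boldsymbol\theta$ if $\mathsf E_g\{\boldsymbol s(X,\boldsymbol\theta)\}$ exists and is zero. It is *undetectable* if, in addition, $g\ne f(\cdot\mid\boldsymbol\theta)$ and
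$$\boldsymbol m_K(g):=\mathsf E_g[\boldsymbol\tau_K\{F(X\mid\boldsymbol\theta)\}]=\boldsymbol 0.$$
The *crossing number* $\nu_K(\boldsymbol\theta)$ is the minimum of $\operatorname{sc}\{g-f(\cdot\mid\boldsymbol\theta)\}$ over all undetectable $g$.

To explain the term, suppose that $g$ is undetectable and $\hat{\boldsymbol\theta}_n-\boldsymbol\theta=O_{\mathsf P}(n^{-1/2})$. Since $|\partial_{\theta_j}F|\le I_{jj}^{1/2}$, we have $\bar{\boldsymbol\tau}_n=O_{\mathsf P}(n^{-1/2})$. If $\Sigma_K(\boldsymbol\theta)$ is nonsingular, the test statistics therefore stay bounded in probability.

Let $\mathcal T_K$ be the span of $1$ and the components of $\boldsymbol\tau_K$, and let $Q$ be the quantile function of $F(\cdot\mid\boldsymbol\theta)$. Put

$$
\mathcal W_K=\mathcal T_K+\operatorname{span}\{s_j(Q(\cdot),\boldsymbol\theta):1\le j\le p\},\qquad N=2K+p+1 .
$$

We say that $\mathcal W_K$ has the *Chebyshev property* if it has dimension $N$ and its elements are real analytic on $(0,1)$ with at most $N-1$ sign changes. The first proposition adapts the classical duality for Chebyshev systems to our setting.

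**Proposition 1.**

(i) One always has $\nu_K(\boldsymbol\theta)\le N$. If a continuous element of $\mathcal W_K$ has at least $N$ sign changes, then $\nu_K(\boldsymbol\theta)\le N-1$.

(ii) Suppose that $\mathcal W_K$ has the Chebyshev property. Then $\nu_K(\boldsymbol\theta)=N$. Moreover, for each $\delta>0$, $\|\boldsymbol m_K(g)\|$ is bounded away from zero over the densities $g$ fitted by $\boldsymbol\theta$ that cross $f(\cdot\mid\boldsymbol\theta)$ at most $N-1$ times and are at total variation distance at least $\delta$ from it.

(iii) Under the same hypothesis, $\Sigma_K(\boldsymbol\theta)$ is positive definite. If the data come from a density $g$ as in (ii) and $\hat{\boldsymbol\theta}_n\to\boldsymbol\theta$ in probability, then $T_{n,K}\to\infty$ in probability. For $K=1$, so does the LK statistic.

**Remark 1.** The bound $\nu_K\le N$ remains true for any $2K$ bounded functions in place of $\boldsymbol\tau_K$. When equality holds, no other choice of $2K$ such moments guarantees detection up to a larger number of crossings.

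The difficulty lies in verifying the Chebyshev property. Let $\mathbb H$ be the open upper half-plane and $\mathbb D=\mathbb C\setminus\{(-\infty,0]\cup[1,\infty)\}$. The hypothesis of the next result does not involve $K$.

**Proposition 2.** Let $s$ be holomorphic on $\mathbb D$ and real on $(0,1)$. Let $\Gamma$ be a homeomorphism from $(0,1)\times[0,1)$ onto $\mathbb H\cup(0,1)$ with $\Gamma(c,0)=c$. Suppose that $\operatorname{Im}s\{\Gamma(c,r)\}$ has the sign of $\chi(c)$ for all $r>0$, where $\chi$ is continuous. Then, for every $K\ge1$ and $t\in\mathcal T_K$,
$$\operatorname{sc}(s+t)\le 2K+1+\operatorname{sc}(\chi)\quad\text{on }(0,1).$$

**Remark 2.** To apply Proposition 2, we continue quantile functions conformally to $\mathbb H$. Continuations of this kind are known for other inverse functions (e.g., Pedersen, 2015), and Schadner (2026) inverts CDFs on complex ribbons where $\operatorname{Im}F>0$. We need the whole half-plane, together with one family of curves along which the imaginary part of every score keeps its sign.

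## 3 Crossing numbers for specific distributions

We use the parametrizations of Desgagné and Ouimet (2025). In particular, the gamma density is proportional to $x^{\lambda-1}e^{-x/\beta}$. The Weibull, Gompertz, Lomax and Kumaraswamy distributions are specified in Table 3. The following is our main result.

**Proposition 3.** For every $K\ge1$ and every family and parameter value in Table 1, the space $\mathcal W_K$ has the Chebyshev property. Consequently,
$$\nu_K(\boldsymbol\theta)=2K+p+1,$$
and the conclusions of Proposition 1(ii)–(iii) hold.

| Family | Estimated parameters | Restriction | $\nu_K$ |
|---|---|---|---|
| Exponential | $\beta$ | none | $2K+2$ |
| Normal | $\mu,\sigma$ | none | $2K+3$ |
| Logistic | $\mu,\sigma$ | none | $2K+3$ |
| Weibull | $\beta,\rho$ | none | $2K+3$ |
| Gompertz | $\beta,\rho$ | none | $2K+3$ |
| Gamma | $\lambda,\beta$ | $\lambda\ge1$ | $2K+3$ |
| Beta | $\alpha,\beta$ | $\alpha,\beta\ge1$ | $2K+3$ |
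| Lomax | $\alpha,\sigma$ | $\alpha\ge1$ | $2K+3$ |
| Kumaraswamy | $\alpha,\beta$ | $\beta\ge1$ | $2K+3$ |
| Student's $t_\lambda$, $\lambda$ known | $\mu,\sigma$ | $\lambda\ge2$ | $2K+3$ |

*Table 1. Exact crossing numbers. Restrictions on estimated parameters refer to their fitted values.*

Crossing numbers are invariant under smooth monotone transformations of the data. Table 1 therefore also covers the log-normal, log-logistic, Rayleigh, Gumbel and Fréchet families and, under the corresponding restrictions, the inverse-gamma, Nakagami and beta-prime families.

Additivity is not automatic, as the next result shows.

**Proposition 4.** For every $K\ge1$, one has $\nu_K(\boldsymbol\theta)\le2K+2$ in each of the following cases:

(i) the gamma family with $1/2<\lambda<1$, and the beta family with $1/2<\alpha<1$ or $1/2<\beta<1$;

(ii) the Student's $t_\lambda$ location–scale family with $1<\lambda<2$.

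**Remark 3.** At $\lambda=1$, the failure is complete. The Cauchy location and scale scores are proportional to $\sin(2\pi u)$ and $\cos(2\pi u)$. For $K=1$, the likelihood equations thus read $\bar{\boldsymbol\tau}_n=\boldsymbol0$, and $\Sigma_1=0$. This form of the equations is known (McCullagh, 1996; Bolón and Paindaveine, 2026). It implies that the maximum likelihood versions of $T_n$ and LK are undefined for the Cauchy location–scale family, which appears among the special cases listed by Desgagné and Ouimet.

**Remark 4.** Proposition 2 also holds for algebraic polynomials $t$ of degree at most $2K$: replace $P_K(y)$ by $y^{2K}$ in its proof. Hence Neyman's smooth test of order $2K$ has crossing number $2K+3$ for the normal, gamma and beta entries of Table 1.

## 4 Consistency under fixed alternatives

We now turn crossing numbers into conditions on the alternative alone.

**Proposition 5.** Consider the normal model with both parameters unknown, and let $g$ be a non-normal density with finite variance. The test based on $T_{n,K}$ is consistent against $g$ in each of the following cases:

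(i) $g$ is a mixture of at most $K+1$ normal densities, with arbitrary means and variances;

(ii) $g>0$, $\ln g$ has a locally absolutely continuous derivative, and $\operatorname{sc}\{(\ln g)''+c\}\le2K$ for every $c>0$;

(iii) $g>0$, and $\ln g(x)$ is a convex or concave function of $(x-\mu)^2$ for some $\mu$.

The bound in (i) is exact: for every $K$, some mixture of $K+2$ normal densities is undetectable.

**Proposition 6.** Consider the exponential model. The test based on $T_{n,K}$ is consistent against every non-exponential, positive, $C^2$ density $g$ on $(0,\infty)$ with finite mean and $\operatorname{sc}\{(\ln g)''\}\le2K-1$.

For $K=1$, both propositions also apply to the LK test. The original normality tests therefore detect:

- every non-normal mixture of two normal distributions, by (i);
- the logistic, Gumbel and asymmetric two-piece normal distributions, by (ii);
- all non-normal exponential power distributions and normal scale mixtures with finite variance, by (iii).

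The original exponentiality tests detect every non-exponential, positive, smooth density with finite mean that is log-concave or log-convex. They also detect all log-normal and inverse-Gaussian distributions, for which $(\ln g)''$ changes sign once.

## 5 Summary and outlook

In the models of Table 1, an alternative can escape the trigonometric tests only by oscillating around the fitted density. Each harmonic forces two more crossings, and each estimated parameter forces one. This gives a precise sense in which two moments provide an omnibus test, and it quantifies the gain from the higher harmonics that Desgagné and Ouimet suggest as an extension.

Some cases remain open. We have not treated the inverse-Gaussian and three-parameter families, non-normal exponential power nulls, or method-of-moments estimation. We have not classified all shape values below the thresholds of Table 1, and we do not claim that the Lomax and Kumaraswamy restrictions are sharp.

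## References

Bolón, D. and Paindaveine, D. (2026). Möbius-invariant goodness-of-fit tests for the spherical Cauchy model. arXiv:2607.24376.

Desgagné, A. and Ouimet, F. (2025). Omnibus goodness-of-fit tests for univariate continuous distributions based on trigonometric moments. arXiv:2507.18591.

DLMF. *NIST Digital Library of Mathematical Functions.* https://dlmf.nist.gov.

Donoghue, W. F. (1974). *Monotone Matrix Functions and Analytic Continuation.* Springer.

Inglot, T., Kallenberg, W. C. M. and Ledwina, T. (1997). Data driven smooth tests for composite hypotheses. *Ann. Statist.* 25, 1222–1250.

Janssen, A. (2000). Global power functions of goodness of fit tests. *Ann. Statist.* 28, 239–253.

Jiang, F. (2026). On a family of one-dimensional oscillation inequalities. arXiv:2608.04639.

Jones, R. C. and Karlovitz, L. A. (1970). Equioscillation under nonuniqueness in the approximation of continuous functions. *J. Approx. Theory* 3, 138–145.

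Kalai, A. T., Moitra, A. and Valiant, G. (2010). Efficiently learning mixtures of two Gaussians. *Proc. 42nd ACM STOC*, 553–562.

Karlin, S. (1968). *Total Positivity.* Stanford University Press.

Karlin, S. and Studden, W. J. (1966). *Tchebycheff Systems.* Interscience.

Langholz, B. and Kronmal, R. A. (1991). Tests of distributional hypotheses with nuisance parameters using Fourier series methods. *J. Amer. Statist. Assoc.* 86, 1077–1084.

Lindsay, B. and Roeder, K. (1997). Moment-based oscillation properties of mixture models. *Ann. Statist.* 25, 378–386.

McCullagh, P. (1996). Möbius transformation and Cauchy parameter estimation. *Ann. Statist.* 24, 787–808.

Musin, O. R. (2009). Chebyshev systems and zeros of a function on a convex curve. arXiv:0903.1908.

Pedersen, H. L. (2015). Inverses of gamma functions. *Constr. Approx.* 41, 251–267.

Pommerenke, Ch. (1992). *Boundary Behaviour of Conformal Maps.* Springer.

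Schadner, W. (2026). A general technique for explicit quantile representations. arXiv:2611.06459.

Shaked, M. (1980). On mixtures from exponential families. *J. Roy. Statist. Soc. B* 42, 192–198.

---

# Supplementary material

## S1 Proof of Proposition 1

We use the following result of Jones and Karlovitz (1970). Suppose that all elements of an $N$-dimensional subspace of $C[a,b]$ have at most $N-1$ sign changes. Then, for any $a=u_0<\dots<u_N=b$, the subspace contains a nonzero $w$ with $(-1)^iw\ge0$ on $[u_{i-1},u_i]$ for all $i$.

**Lemma S1.** If $\mathcal W_K$ has the Chebyshev property and $\operatorname{sc}(h)\le N-1$, then some $w\in\mathcal W_K$ satisfies $w\ne0$ a.e. and $wh\ge0$ a.e.

*Proof.* Apply the quoted result on $[\varepsilon,1-\varepsilon]$, using the cut points of $h$ and placing any remaining points in $(1-2\varepsilon,1-\varepsilon)$. Choose the sign of $w$ to agree with $h$, normalize $w$ in the finite-dimensional space $\mathcal W_K$, and let $\varepsilon\to0$ along a convergent subsequence. The limit is nonzero and analytic. ∎

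*Part (i).* Choose $N+1$ disjoint compact intervals in $(0,1)$. Since $\dim\mathcal W_K\le N$, some nonzero linear combination $h$ of their indicators is orthogonal to $\mathcal W_K$. For small $\varepsilon>0$, the density $g=f\{1+\varepsilon h(F)\}$ is undetectable and has at most $N$ crossings.

If a continuous $w\in\mathcal W_K$ has at least $N$ sign changes, choose intervals on which $w$ alternates strictly. Since $\int hw=0$, the coefficients of $h$ cannot alternate strictly, so $\operatorname{sc}(h)\le N-1$.

*Part (ii).* Put $h=(g/f)\circ Q-1$. Its negative part satisfies $0\le h_-\le1$ and $\int h_-\ge\delta$. Take $w$ from Lemma S1, with coefficient vector of norm one in the basis formed by $1$, $\boldsymbol\tau_K$ and the scores. The function $h$ is orthogonal to $1$ and to the scores. Hence, for every $\varepsilon>0$,

$$
\|\boldsymbol m_K(g)\|\ge\int wh\ge\int|w|\,h_-\ge\varepsilon\,\big[\delta-\operatorname{Leb}\{|w|<\varepsilon\}\big].
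$$

The last measure tends to zero with $\varepsilon$, uniformly over normalized $w$. Indeed, if $w_n\to w$ and $\varepsilon_n\to0$, then $\mathbf 1\{|w_n|<\varepsilon_n\}\to0$ a.e. This proves the uniform bound, and $\nu_K=N$ follows from it and (i).

*Part (iii).* The matrix $\Sigma_K$ is the covariance of the residual of $\boldsymbol\tau_K$ after projection on the scores. Thus $\Sigma_K\le\frac12I_{2K}$, and $\Sigma_K(\boldsymbol\theta)$ is positive definite because $\dim\mathcal W_K=N$. With probability tending to one, both statistics are defined and are at least $2n\|\bar{\boldsymbol\tau}_n\|^2$. Finally, $\sup_x|F(x\mid\hat{\boldsymbol\theta}_n)-F(x\mid\boldsymbol\theta)|\to0$ in probability, so $\bar{\boldsymbol\tau}_n\to\boldsymbol m_K(g)\neq\boldsymbol0$ in probability. ∎

## S2 Proof of Proposition 2

Let $D=\mathrm d/\mathrm du$, and put

$$
P_K(y)=\prod_{k=1}^K(y^2+4\pi^2k^2),\qquad L_K=P_K(D)\,D .
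$$

The functions $\sin^{2K}(\pi u)\cot^j(\pi u)$, $0\le j\le2K$, span $\mathcal T_K$. Therefore

$$
L_Kw=\sin^{-2K-2}(\pi u)\,\{\sin^2(\pi u)D\}^{2K+1}\{w\sin^{-2K}(\pi u)\},
$$

since both sides are monic operators of order $2K+1$ with kernel $\mathcal T_K$. Rolle's theorem gives, for smooth $s$ and all $t\in\mathcal T_K$,

$$
\operatorname{sc}(s+t)\le2K+1+\operatorname{sc}(L_Ks).\tag{1}
$$

We also use Descartes' rule for Laplace transforms (Karlin, 1968): on an open interval of absolute convergence, $u\mapsto\int e^{uy}h(y)\,\mathrm dy$ has at most $\operatorname{sc}(h)$ sign changes. Write $m=\operatorname{sc}(\chi)$, which we may assume finite.

**Step 1: functions with continuous boundary values.** Let $\tilde s$ be bounded and holomorphic on $\mathbb D$ and real on $(0,1)$. Suppose that its restriction to $\mathbb H$ extends continuously to $\mathbb R$. Put $\varrho(x)=\pi^{-1}\operatorname{Im}\tilde s(x+i0)$, and suppose that $\varrho$ has at most $m$ sign changes as $x$ runs from $1$ to $+\infty$ and then from $-\infty$ to $0$. We show that $\operatorname{sc}(L_K\tilde s)\le m$.

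Cauchy's formula and the identity $a^{-2}=\int_0^\infty ye^{-ay}\,\mathrm dy$ give, for $0<u<1$,

$$
\tilde s'(u)=\int_{\mathbb R\setminus(0,1)}\frac{\varrho(x)}{(x-u)^2}\,\mathrm dx=\int_{\mathbb R}e^{uy}|y|\,\omega(y)\,\mathrm dy,
$$

where

$$
\omega(y)=\int_1^\infty e^{-xy}\varrho(x)\,\mathrm dx\quad(y>0),\qquad 
\omega(y)=\int_{-\infty}^0e^{-xy}\varrho(x)\,\mathrm dx\quad(y<0).
$$

Since $|y\,\omega(y)|\le Ce^{-\max(y,0)}$, we may differentiate under the integral:

$$
L_K\tilde s(u)=\int_{\mathbb R} e^{uy}P_K(y)|y|\,\omega(y)\,\mathrm dy .
$$

As $P_K\ge0$, it suffices to prove that $\operatorname{sc}(\omega)\le m$.

Let $m_+$ and $m_-$ count the sign changes of $\varrho$ on $(1,\infty)$ and $(-\infty,0)$, so that $m_++m_-\le m$. Descartes' rule bounds the sign changes of $\omega$ on its two half-lines by $m_+$ and $m_-$. The claim follows at once if either bound is strict, or if $\varrho$ vanishes on one of its half-lines.

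Otherwise, note that for large positive $y$, $\omega(y)$ has the first nonzero sign that $\varrho$ takes to the right of $1$. As $\omega$ has exactly $m_+$ sign changes on $(0,\infty)$, its sign near $0+$ is the last sign of $\varrho$ before $+\infty$. Likewise, its sign near $0-$ is the first sign of $\varrho$ after $-\infty$. Thus $\omega$ changes sign at $0$ exactly when $\varrho$ changes sign at infinity, and again $\operatorname{sc}(\omega)\le m$.

**Step 2: approximation.** Extend $\Gamma$ by conjugation to a homeomorphism from $(0,1)\times(-1,1)$ onto $\mathbb D$. For $n\ge3$, put

$$
r_n(c)=\min\{1-1/n,\ nc-1,\ n(1-c)-1\},\qquad \mathbb D_n=\Gamma\{(c,r):|r|<r_n(c)\}.
$$

The $\mathbb D_n$ are Jordan domains, symmetric about the real axis and relatively compact in $\mathbb D$, and they increase to $\mathbb D$. Let $\varphi_n:\mathbb D\to\mathbb D_n$ be the conformal map with $\varphi_n(1/2)=1/2$ and $\varphi_n'(1/2)>0$. By uniqueness it commutes with conjugation, so it maps $\mathbb H$ onto $\mathbb D_n\cap\mathbb H$.

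By Carathéodory's boundary theorem (Pommerenke, 1992, Chapter 2), this restriction extends to a homeomorphism of the closures in the Riemann sphere. As $x$ follows the path of Step 1, $\varphi_n(x+i0)$ runs once along the arc $\Gamma\{c,r_n(c)\}$, with $c$ decreasing. Hence $\tilde s=s\circ\varphi_n$ satisfies the hypotheses of Step 1, and (1) gives
$$\operatorname{sc}(s\circ\varphi_n+t)\le2K+1+m.$$

By Carathéodory's kernel theorem (Pommerenke, 1992, Chapter 1), $\varphi_n$ converges locally uniformly to the identity. Any finite strict alternation of $s+t$ is therefore shared by $s\circ\varphi_n+t$ for large $n$, which proves the result. ∎

## S3 Continuation of quantile functions

Let $F$ be a CDF on an open interval $J$. Let $U\subseteq\mathbb H$ be a domain such that the union $U^*$ of $U$, $J$ and the mirror image of $U$ is open. Assume that $F$ extends holomorphically to $U^*$ with $F'\ne0$.

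Let $J_0$ be an open interval, and let $\gamma:J_0\times[0,r^*)\to U\cup J$ be a $C^1$ homeomorphism with $\operatorname{Im}\gamma(c,r)=r$ and $\gamma(\cdot,0)$ increasing. Put
$$M(c,r)=\operatorname{Im}F\{\gamma(c,r)\}.$$
Let $r_0(c)$ be the first positive zero of $M(c,\cdot)$, or $r^*$ if there is none, and set $\Omega=\{\gamma(c,r):0<r<r_0(c)\}$. Consider two conditions.

**(A)** For each $c$, there are $r_1\le r^*$ and smooth functions $R,H$ on $[0,r^*)$ with $\partial_rM=RH'$, such that:

- $R$ is positive and strictly increasing;
- $H(0)=0$, $H>0$ on $(0,r_1)$, and $H(r_1)=0$ if $r_1<r^*$;
- on $(0,r_1)$, either $H'>0$, or $H'$ is positive and then negative with a single zero.

**(B)** If a sequence $z_n\in\Omega$ leaves every compact subset of $U$, then every limit point of $F(z_n)$ is real or infinite.

**Lemma S2.** Condition (A) implies $r_0(c)\le r_1$. Suppose that (A) and (B) hold. Let $s$ be holomorphic on $U^*$ and real on $J$, and suppose that $\operatorname{Im}s\{\gamma(c,r)\}$ has the sign of a continuous function $\chi(c)$ for all $r>0$. Then
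$$\operatorname{sc}(s\circ F^{-1}+t)\le2K+1+\operatorname{sc}(\chi)\qquad\text{for all }t\in\mathcal T_K.$$

*Proof.* On $(0,r_1)$, the function $M(c,\cdot)$ increases strictly and then possibly decreases strictly. If $r_1<r^*$, integration by parts gives $M(c,r_1)=-\int_0^{r_1}H\,\mathrm dR<0$. Hence $r_0(c)\le r_1$, and $M(c,\cdot)$ changes sign at $r_0(c)$ whenever $r_0(c)<r^*$. Together with $\partial_rM(c,0)>0$, this makes $r_0$ continuous with values in $(0,r^*]$.

It follows that $\Omega$ is a domain and that $\operatorname{Im}F=0$ on $U\cap\partial\Omega$. By (B), the local biholomorphism $F:\Omega\to\mathbb H$ is proper, so it is a covering. Since $\mathbb H$ is simply connected, it is a bijection. By reflection, $F^{-1}$ extends holomorphically to $\mathbb D$.

Now relabel $c$ as $F\{\gamma(c,0)\}$ and $r$ as $\arctan r/\arctan r_0(c)$. Then $F\circ\gamma$ becomes a homeomorphism $\Gamma$ to which Proposition 2 applies. ∎

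## S4 Proof of Proposition 3 for the normal, gamma and beta tests

After standardizing, use the coordinate $z=x$ for the normal family, $z=\ln x$ for the gamma family, and $z=\ln\{x/(1-x)\}$ for the beta family. In each case, the density of $z$ is $Ce^{az-\Psi(z)}$ on $J=\mathbb R$. Up to constants, the scores span the same space as $z$ and $\Psi(z)$.

Take $U=\{0<\operatorname{Im}z<r^*\}$ and $\gamma(c,r)=\ell(c,r)+ir$, as specified in Table 2.

| Family | $a$ | $\Psi(z)$ | $r^*$ | $J_0$ | $\ell(c,r)$ | $\kappa$ |
|---|---|---|---|---|---|---|
| Normal | $0$ | $z^2/2$ | $\infty$ | $\mathbb R$ | $c$ | $-c$ |
| Gamma | $\lambda$ | $e^z$ | $\pi$ | $(0,\infty)$ | $\ln(cr/\sin r)$ | $\lambda-c$ |
| Beta | $\alpha$ | $(\alpha+\beta)\ln(1+e^z)$ | $\pi$ | $(0,1)$ | $\ln\{\sin(cr)/\sin(dr)\}$ | $\alpha d-\beta c$ |

*Table 2. Curves for the three exponential families, with $d=1-c$ and $\ell(c,0)$ defined by continuity.*

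For each $r$, we have $\partial_c\ell>0$, and $\ell(\cdot,r)$ maps $J_0$ onto $\mathbb R$. So $\gamma$ is a homeomorphism. In all three cases, $\operatorname{Im}\Psi'>0$ on $U$, and

$$
\operatorname{Im}\Psi\{\gamma(c,r)\}=(a-\kappa)r.\tag{2}
$$

For the beta family, (2) follows from $1+e^{\gamma}=e^{icr}\sin r/\sin(dr)$.

By (2), the imaginary part of $b_1z+b_2\Psi(z)$ along $\gamma(c,\cdot)$ has the sign of $\chi(c)=b_1+b_2(a-\kappa)$. This function is affine in $c$, so $\operatorname{sc}(\chi)\le1$. Every nonzero score is unbounded, so $\dim\mathcal W_K=2K+3$. By Lemma S2, it remains to verify (A) and (B).

**Condition (A).** Fix $c$, write $\ell'=\partial_r\ell$, and set

$$
R(r)=Ce^{(a-\kappa)\gamma-\Psi(\gamma)},\qquad H(r)=\frac{e^{\kappa\ell}\sin(\kappa r)}{\kappa},\qquad r_1=\min(r^*,\pi/|\kappa|),
$$

with $H(r)=r$ if $\kappa=0$. By (2), $R$ is real and positive. Since $F'(\gamma)=Re^{\kappa\gamma}$, we have $\partial_rM=RH'$. Moreover,

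$$
a-\kappa-\Psi'(\gamma)=\frac{(\ln R)'}{\ell'+i}.
$$

Taking imaginary parts gives $(\ln R)'=(1+\ell'^2)\operatorname{Im}\Psi'(\gamma)>0$.

For $\kappa\ne0$, the derivative $H'$ has on $(0,r_1)$ the sign of

$$
B(r)=\cot(|\kappa|r)+\operatorname{sign}(\kappa)\,\ell' ,
$$

which tends to $+\infty$ as $r\to0$. We show that $B$ is either positive or strictly decreasing. The function $\eta(r)=\csc^2r-r^{-2}$ is positive and increasing on $(0,\pi)$, because its power series in $r^2$ has positive coefficients.

*Normal family.* Here $\ell'=0$, so $B$ is decreasing.

*Gamma family.* Here $\ell'=1/r-\cot r$ and $\ell''=\eta$. If $\kappa<0$, then $B$ is decreasing. If $0<\kappa\le1$, then $B\ge1/r>0$. If $\kappa>1$, then
$$B'=-\kappa\csc^2(\kappa r)+\eta(r)<-\eta(\kappa r)+\eta(r)<0.$$

*Beta family.* Here $\ell'=c\cot(cr)-d\cot(dr)$. Exchanging $(\alpha,c)$ and $(\beta,d)$ changes the signs of $\kappa$ and $\ell'$, so we may assume $\kappa>0$. If $\kappa\le d$, then
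$$B\ge c\{\cot(cr)+\cot(dr)\}=\frac{c\sin r}{\sin(cr)\sin(dr)}>0.$$
If $\kappa>d$, then
$$B'=-\kappa\csc^2(\kappa r)-c^2\eta(cr)+d^2\eta(dr)<-\kappa\,\eta(\kappa r)+d^2\eta(dr)<0.$$

This proves (A). In particular,

$$
|\kappa|\,r<\pi\quad\text{on }\Omega.\tag{3}
$$

**Condition (B).** We return to the variable $x$, which ranges over $\mathbb H$ as $z$ ranges over $U$. In this variable, $F$ extends continuously to $\mathbb R$ and is real on the closure of the support. It suffices to consider sequences in $\Omega$ along which $x$ tends to infinity or to a real point outside that closure.

*Normal family.* By (3), along a subsequence either $|c|\to\infty$ and $r\to0$, or $r\to\infty$ and $c\to0$. In the first case, $|\operatorname{Im}F|\le re^{(r^2-c^2)/2}\to0$. In the second, $1-F\sim e^{-x^2/2}/(x\sqrt{2\pi})$ (DLMF, §7.12), so $|F|\to\infty$.

*Gamma family.* By (3), $\operatorname{Im}x=cr<(\lambda+1)\pi$. As $x\to\infty$ in $\mathbb H$, we have $1-F\sim x^{\lambda-1}e^{-x}/\Gamma(\lambda)$ (DLMF, §8.11). So $F\to1$ if $\operatorname{Re}x\to+\infty$, and $|F|\to\infty$ if $\operatorname{Re}x\to-\infty$. If $x$ tends to a negative number, then $r\to\pi$ and $c\to0$. By (3) and $\lambda\ge1$, this forces $\lambda=1$, in which case $F=1-e^{-x}$ has a real limit.

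*Beta family.* As $x\to\infty$, $|F|$ grows like $|x|^{\alpha+\beta-1}$. Note that $\arg x=dr$ and $\arg(1-x)=-cr$. If $x$ tends to a negative number, then $r\to\pi$, $c\to0$ and $\kappa\to\alpha$. By (3) and $\alpha\ge1$, this forces $\alpha=1$, in which case $F=1-(1-x)^\beta$ has a real limit. Limits in $(1,\infty)$ are symmetric. ∎

## S5 Proof of Proposition 3 for the Student's $t$ test

Write $x=\mu+\sigma\sqrt\lambda\tan z$, with $z\in J=(-\pi/2,\pi/2)$. The density of $z$ is $C\cos^{\lambda-1}z$. Up to constants, the scores span the same space as $\sin2z$ and $\cos2z$. Take $U=J+i(0,\infty)$ and $\gamma(c,r)=c+ir$. Then

$$
\partial_rM=A\cos\vartheta,\qquad A=C(\cos^2c+\sinh^2r)^{(\lambda-1)/2},\qquad 
\vartheta=(\lambda-1)\arctan(\tan|c|\tanh r).
$$

**Condition (A).** For $c\ne0$, the derivative $\vartheta'$ is positive and decreasing in $r$. Take $R=A/\vartheta'$ and $H=\sin\vartheta$, and let $r_1$ solve $\vartheta=\pi$, with $r_1=\infty$ if there is no solution. For $c=0$, take $R=A$, $H=r$ and $r_1=\infty$.

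**Condition (B).** As $r\to0$, $M\to0$ uniformly in $c$. As $r\to\infty$, $F'(z)\sim C2^{1-\lambda}e^{-i(\lambda-1)z}$ uniformly in $c$, and vertical integration shows that $|F|\to\infty$.

Suppose finally that points of $\Omega$ tend to $\pm\pi/2+ir$ with $0<r<\infty$. On $\Omega$ we have $\vartheta<\pi$ and $M>0$. In the limit,

$$
\frac{(\lambda-1)\pi}{2}\le\pi,\qquad \lim M=C\cos\Big\{\frac{(\lambda-1)\pi}{2}\Big\}\int_0^r\sinh^{\lambda-1}y\,\mathrm dy\ge0 .
$$

Since $\lambda\ge2$, these force $\lambda=2$, and then $\lim M=0$.

**Sign changes.** We have

$$
\operatorname{Im}(b_1\sin2z+b_2\cos2z)=(b_1\cos2c-b_2\sin2c)\sinh2r,
$$

and the first factor changes sign at most twice on $J$. Lemma S2 gives $\operatorname{sc}(w)\le2K+3$ for all $w\in\mathcal W_K$.

Each such $w$ extends continuously to $[0,1]$ with $w(0)=w(1)$. Suppose that $\operatorname{sc}(w)=2K+3$. For a suitable small constant $\varepsilon$, the function $w+\varepsilon\in\mathcal W_K$ has at least $2K+3$ sign changes and equal nonzero endpoint values. Its number of sign changes is then even, hence at least $2K+4$, a contradiction. Thus $\operatorname{sc}(w)\le2K+2$.

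**Dimension.** Regard the scores as $1$-periodic functions of $u$. For every $\lambda>0$, there are positive constants $C_1,C_2$ such that

$$
-\sin2z\sim C_1\operatorname{sign}(u)|u|^{1/\lambda},\qquad 1+\cos2z\sim C_2|u|^{2/\lambda},\qquad u\to0.\tag{4}
$$

For $\lambda\ge2$, no nonzero combination of these functions is differentiable at $0$. None is therefore a trigonometric polynomial, and $\dim\mathcal W_K=2K+3$. ∎

## S6 Proof of Proposition 3 for the remaining tests

Suppose that, up to constants, the scores span the same space as $s_1$ and $s_2$. Suppose also that

$$
L_Ks_1>0\quad\text{and}\quad L_Ks_2/L_Ks_1\ \text{is strictly increasing on }(0,1).\tag{5}
$$

Then $L_K$ maps every nonzero combination of $s_1$ and $s_2$ to a nonzero function with at most one sign change. By (1), the Chebyshev property follows.

**Logistic test.** Here $s_1=2u-1$ and $s_2=(2u-1)\ln\{u/(1-u)\}$. The function $L_Ks_1$ is a positive constant. Also,

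$$
s_2''=\frac2u+\frac2{1-u}+\frac1{u^2}+\frac1{(1-u)^2}
$$

has positive derivatives of every even order. Hence $(L_Ks_2)'=P_K(D)s_2''>0$, which proves (5).

**Exponential test.** Up to constants, the score is $v(u)=-\ln(1-u)$. We have

$$
L_Kv=\int_0^\infty e^{-y(1-u)}P_K(y)\,\mathrm dy>0.\tag{6}
$$

By (1), $\mathcal W_K$ has the Chebyshev property with $N=2K+2$.

The four other families have scores $v$ and $\xi(v)$ for a suitable function $\xi$.

**Lemma S3.** Let $\xi$ be real analytic on $(0,\infty)$. Suppose that $\xi'$ continues holomorphically to the strip $0<\operatorname{Im}v<\pi$, with positive imaginary part there. Then (5) holds for $s_1=v$ and $s_2=\xi\circ v$.

*Proof.* The function $\Pi=\xi'\circ v$ maps $\mathbb H$ into $\mathbb H$, and it is real and analytic across $(0,1)$. By Nevanlinna's representation (Donoghue, 1974, Chapter II),

$$
\Pi(u)=a+bu+\int_{\mathbb R\setminus(0,1)}\Big(\frac1{x-u}-\frac x{1+x^2}\Big)\,\zeta(\mathrm dx),
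$$

where $a\in\mathbb R$, $b\ge0$, and $\zeta$ is a positive measure with $\int(1+x^2)^{-1}\zeta(\mathrm dx)<\infty$. Since $\Pi$ is nonconstant, $b$ and $\zeta$ are not both zero. The integral converges locally uniformly on $\mathbb D$, so it can be differentiated under the integral sign.

Define the linear operator
$$\Lambda h=\frac{P_K(D)\{h(u)/(1-u)\}}{L_Kv}.$$
It fixes constants, and $\Lambda\Pi=L_Ks_2/L_Kv$. It suffices to show that $\Lambda h$ is strictly increasing for $h(u)=u$ and for each $h(u)=1/(x-u)$. By (6), $L_Kv$ is positive and strictly increasing.

For $h(u)=u$, we have $\Lambda h=1-P_K(0)/L_Kv$, which is strictly increasing.

For $x\le0$, partial fractions give

$$
\Lambda h=-\frac1{1-x}\Big[1+\frac{P_K(D)(u-x)^{-1}}{L_Kv}\Big].
$$

This is strictly increasing because $P_K(D)(u-x)^{-1}$ is positive and decreasing.

For $x\ge1$, write

$$
\frac1{(1-u)(x-u)}=\int_0^\infty e^{-y(1-u)}\omega_x(y)\,\mathrm dy,\qquad\omega_x(y)=\int_0^ye^{-(x-1)r}\,\mathrm dr .
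$$

Then $\Lambda h(u)=\mathsf E\{\omega_x(Y)\}$, where $Y$ has density proportional to $e^{-y(1-u)}P_K(y)$ on $(0,\infty)$. Its derivative in $u$ is $\operatorname{Cov}\{Y,\omega_x(Y)\}$, which is positive because $\omega_x$ is strictly increasing. ∎

Direct differentiation of the log-densities gives the functions $\xi$ in Table 3.

| Family | $v=-\ln(1-F)$ | $\xi(v)$ | $\xi'(v)$ |
|---|---|---|---|
| Weibull | $(x/\beta)^\rho$ | $(v-1)\ln v$ | $\ln v+1-1/v$ |
| Gompertz | $\rho(e^{\beta x}-1)$ | $(v+\rho-1)\ln(1+v/\rho)$ | $\ln(1+v/\rho)+1-1/(v+\rho)$ |
| Lomax | $\alpha\ln(1+x/\sigma)$ | $e^{-v/\alpha}$ | $-e^{-v/\alpha}/\alpha$ |
| Kumaraswamy | $-\beta\ln(1-x^\alpha)$ | $\{(\beta-1)E-\beta\}\ln(1-1/E)$ | $\dfrac1\beta\Big\{\dfrac1{1-E}+(\beta-1)\displaystyle\int_0^1\frac{y\,\mathrm dy}{y-E}\Big\}$ |

*Table 3. Second scores, with $E=e^{v/\beta}$.*

Each entry of the last column has positive imaginary part for $0<\operatorname{Im}v<\pi$. For the Lomax family, this uses $\alpha\ge1$. For the Kumaraswamy family, it uses $\beta\ge1$, which also ensures $E\in\mathbb H$. Lemma S3 completes the proof of Proposition 3. ∎

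## S7 Proof of Proposition 4

By Proposition 1(i), it suffices to find an element of $\mathcal W_K$ with at least $2K+3$ sign changes. The functions
$$t_j(u)=\pi^{-j}\sin^j(\pi u)\cos^{2K-j}(\pi u),\qquad 0\le j\le2K,$$
belong to $\mathcal T_K$ and satisfy $\delta^{-j}t_j(\delta y)\to y^j$ as $\delta\to0$.

*Part (i).* For the beta family, we may assume by symmetry that $1/2<\alpha<1$. Let $a=1/\lambda$ or $a=1/\alpha$, so that $1<a<2$. The space $\mathcal W_K$ contains functions satisfying

$$
s_1(u)=\ln u+o(1),\qquad s_2(u)\sim u^a,\qquad u\to0 .
$$

Here $s_1$ is an affine function of $\ln x$, and $s_2$ is a positive multiple of $x$ (gamma) or of $-\ln(1-x)$ (beta). As $u\to1$, we have $s_2\to+\infty$ and $s_1=o(s_2)$.

Consider

$$
q(y)=\ln y-\varepsilon_1y+\varepsilon_2y^a+\sum_{j=2}^{2K}(-1)^{j-1}\varepsilon_{j+1}y^j,\qquad y>0 .
$$

Choose the positive numbers $\varepsilon_1,\varepsilon_2,\dots$ successively, each small enough to preserve the alternations already obtained. Every new term dominates at infinity and adds a sign change. Thus $q$ alternates strictly at $2K+3$ points and is negative at the last of them.

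Define $w_\delta\in\mathcal W_K$ by replacing $\ln y$, $y^a$ and $y^j$ in $q$ with $s_1-\ln\delta$, $\delta^{-a}s_2$ and $\delta^{-j}t_j$. Then $w_\delta(\delta y)\to q(y)$. For small $\delta$, the function $w_\delta$ has at least $2K+2$ sign changes near $0$, ending with a negative value. It tends to $+\infty$ as $u\to1$, which gives one more.

*Part (ii).* Let $a=1/\lambda$, so that $a<1<2a<2$. Consider

$$
q(y)=\operatorname{sign}(y)|y|^a-\varepsilon_1y+\varepsilon_2|y|^{2a}+\sum_{j=2}^{2K}(-1)^{j-1}\varepsilon_{j+1}y^j,\qquad y\in\mathbb R,
$$

with coefficients chosen in the same way. The first four terms contribute $1$, $2$, $1$ and $2$ sign changes, and each later term contributes one. The total is $2K+4$.

By (4), there are $1$-periodic functions $w_\delta\in\mathcal W_K$ with $w_\delta(\delta y)\to q(y)$. For small $\delta$, $w_\delta$ has at least $2K+4$ sign changes in a short interval around $0$. Cutting the circle at $0$ loses at most one of them. ∎

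## S8 Proofs of Propositions 5 and 6

**Consistency.** In the normal model, $g$ is fitted by its mean and standard deviation, and $\hat{\boldsymbol\theta}_n$ converges to them. By Proposition 3, it suffices to show that $\operatorname{sc}(g-f)\le2K+2$.

(i) A nonzero linear combination of $j$ normal densities with distinct variances has at most $2(j-1)$ real zeros (Kalai et al., 2010). By perturbation, the same bound holds for sign changes when variances coincide. Apply it with $j\le K+2$.

(ii) We have $(\ln g-\ln f)''=(\ln g)''+\sigma^{-2}$, and Rolle's theorem gives the bound.

(iii) The mean of $g$ is $\mu$, so $\ln g-\ln f$ is convex or concave in $(x-\mu)^2$. It has at most two sign changes in that variable, hence at most four in $x$.

In the exponential model, $g$ is fitted by its mean and $\ln f$ is affine. Rolle's theorem gives $\operatorname{sc}(g-f)\le2K+1$, which proves Proposition 6.

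**An undetectable mixture with $K+2$ components.** Let $Z$ be standard normal with CDF $\Phi$, and let $\mathrm{He}_j$ be the monic Hermite polynomials. Put

$$
\boldsymbol a_j=\mathsf E[\boldsymbol\tau_K\{\Phi(Z)\}\mathrm{He}_j(Z)]/j!,\qquad\text{so that}\quad\|\boldsymbol a_j\|\le\sqrt{K/j!}\,.
$$

The square matrix $A=[\boldsymbol a_3,\dots,\boldsymbol a_{2K+2}]$ is invertible. Otherwise, a nonzero combination of $\mathrm{He}_3,\dots,\mathrm{He}_{2K+2}$, composed with $\Phi^{-1}$, would be orthogonal to $\mathcal W_K$. It would have at most $2K+2$ sign changes, contradicting Lemma S1 and Proposition 3.

For a random variable $Y$ with $K+2$ atoms, let $b_j=\mathsf E\{\mathrm{He}_j(Y)\}$. The Gauss–Hermite quadrature law has $b_1=\dots=b_{2K+3}=0$. Near this law, $(b_1,\dots,b_{2K+3})$ are local coordinates for the atoms and weights, because the Jacobian is a nonzero multiple of a confluent Vandermonde determinant. Fix $b_1=b_2=b_{2K+3}=0$, and let $\boldsymbol b=(b_3,\dots,b_{2K+2})^\top$ range over a small closed cube centered at $\boldsymbol0$.

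Take $Y$ independent of $Z$, and set $X=\sqrt{1-\varepsilon^2}\,Z+\varepsilon Y$ with $0<\varepsilon<1$. This is a mixture of $K+2$ normal distributions with mean $0$ and variance $1$. It is not normal, since otherwise $Y$ would be normal. Its density is bounded by a multiple of the standard normal density, and $\mathsf E\{\mathrm{He}_j(X)\}=\varepsilon^jb_j$. The Hermite expansion of $\boldsymbol\tau_K\circ\Phi$ therefore gives

$$
\mathsf E[\boldsymbol\tau_K\{\Phi(X)\}]=A\operatorname{diag}(\varepsilon^3,\dots,\varepsilon^{2K+2})\,\boldsymbol b+\boldsymbol e_\varepsilon(\boldsymbol b),\qquad
\boldsymbol e_\varepsilon(\boldsymbol b)=\sum_{j\ge2K+4}\varepsilon^jb_j\boldsymbol a_j .
$$

Cramér's inequality $|\mathrm{He}_j(y)|\le1.09\sqrt{j!}\,e^{y^2/4}$ shows that $\boldsymbol e_\varepsilon$ is continuous and is $O(\varepsilon^{2K+4})$ uniformly on the cube. Hence the map

$$
\boldsymbol b\mapsto-\operatorname{diag}(\varepsilon^{-3},\dots,\varepsilon^{-2K-2})\,A^{-1}\boldsymbol e_\varepsilon(\boldsymbol b)
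$$

is continuous and uniformly $O(\varepsilon^2)$. For small $\varepsilon$, it sends the cube into itself and has a fixed point by Brouwer's theorem. The corresponding mixture is undetectable. ∎
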